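# A Short Proof of Asymptotic Normality for Series Estimators of Triangular Simultaneous Equations Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the asymptotic normality and variance consistency theorem of Newey, Powell and Vella for their trimmed two-step series estimator. The proof expands the whole vector of second-step coefficients in Euclidean norm, after which a linear functional is handled by one matrix multiplication. It uses the sampling, moment, density and smoothness conditions of the original argument, with weaker limits on the number of series terms. Functionals that depend on derivatives and are not mean-square continuous also need a bias condition. We give the necessary and sufficient one, and show by example that the original hypotheses do not always imply it.

**Keywords:** Control Functions, Series Estimation, Generated Regressors, Asymptotic Normality.

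## 1. Introduction

Control function estimators correct for endogeneity by adding a first-step residual to a regression. When both steps are nonparametric, standard errors must allow for the error in that residual, which changes both the regressors and the set of observations that survive trimming. This paper gives an elementary justification of such standard errors.

The model is

$$
y=g_0(x,z_1)+\varepsilon,\qquad x=\Pi_0(z)+u,\qquad E[\varepsilon|u,z]=E[\varepsilon|u],\qquad E[u|z]=0, \tag{1.1}
$$

where $z_1$ is a subvector of the instruments $z$. Newey, Powell and Vella (1998, 1999), henceforth NPV, proposed a two-step series estimator for it. Their main result, Theorem 5.1, gives asymptotic normality of linear functionals and consistency of a variance estimator. Our references to their statements are to the 1998 working paper.

NPV build on the one-step theory of Newey (1997). Hahn, Liao and Ridder (2018) treat two-step sieve M-estimators under high-level conditions, which they verify for this model in a supplement. Mammen, Rothe and Schienle (2012) use empirical process methods for local linear regression on generated covariates.

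NPV carry a normalized functional through a long chain of matrix substitutions, first for the estimator and then for its variance. We leave the functional out until the end and prove that

$$
\Big\|\hat\beta-\beta-\frac1n\sum_{i=1}^n\psi_i\Big\|=o_p(n^{-1/2}),\qquad \|\hat\Omega-\Omega\|=o_p(1). \tag{1.2}
$$

Here $\hat\beta$ is the growing vector of second-step coefficients and the $\psi_i$ are i.i.d. with variance $\Omega$. The eigenvalues of $\Omega$ are bounded above and away from zero, so (1.2) handles every normalized linear combination at once. The effects of the estimated residuals on the design, including trimming, are controlled by a single operator norm inequality, equation (A.5). Apart from classical facts about polynomials and splines, the tools are the Cauchy–Schwarz and Markov inequalities, Taylor's formula and Lyapunov's theorem.

Several ingredients are borrowed. From NPV we take the conditioning on $(x,z)$, the expansion of the true function rather than the estimated one, the count of observations near the trimming boundary, and the projection argument for the limiting variance. A linear representation of the whole coefficient vector is given for one-step series estimators by Chernozhukov, Lee and Rosen (2013), and for M-estimators of growing dimension by He and Shao (2000). Operator norms are used for series regression by Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015). Our contribution is a direct proof of (1.2) for the trimmed two-step estimator.

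Our hypotheses spell out some requirements that NPV use without listing them in their theorem, notably a density bound at the trimming boundary and an adequate spline degree. In addition, their theorem as printed is false for some derivative functionals. We prove it wherever the resulting bias is negligible, and show that its normality conclusion fails otherwise.

Section 2 defines the estimator. Section 3 gives convergence rates and Section 4 the main theorem. Section 5 discusses derivative functionals. Proofs are in the Appendix.

## 2. Estimation

Let $X=(x,z)$, $w_1=(x',z_1')'$ and $w=(w_1',u')'$. The dimensions of $x$, $w_1$ and $z$ are $d_x$, $d$ and $d_1$. With $\lambda_0(u)=E[\varepsilon|u]$, equation (1.1) gives

$$
y=h_0(w)+\eta,\qquad h_0(w)=g_0(w_1)+\lambda_0(u),\qquad E[\eta|X]=0. \tag{2.1}
$$

Write $E_n$ for an average over $i=1,\dots,n$, with the index suppressed. The first step regresses $x$ on $L$ functions $r_i=r^L(z_i)$:

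$$
\hat Q_1=I_{d_x}\otimes E_n[rr'],\qquad \hat\gamma=\hat Q_1^{-1}E_n[x\otimes r],\qquad \hat\Pi(z)=(I_{d_x}\otimes r^L(z)')\hat\gamma .
$$

Put $\hat u_i=x_i-\hat\Pi(z_i)$ and $\hat w_i=(w_{1i}',\hat u_i')'$. Let $\tau$ be the indicator of a fixed compact box $\mathcal W=\mathcal W_1\times\mathcal U$ with nonempty interior, and let $\tau_i=\tau(w_i)$ and $\hat\tau_i=\tau(\hat w_i)$. The second step uses $K$ functions $p^K(w)$, each depending on $w_1$ alone or on $u$ alone. We absorb the trimming into the regressors:

$$
p_i=\tau_ip^K(w_i),\qquad \hat p_i=\hat\tau_ip^K(\hat w_i),
$$

$$
\hat Q=E_n[\hat p\hat p'],\qquad \hat\beta=\hat Q^{-1}E_n[\hat py],\qquad \hat h(w)=p^K(w)'\hat\beta. \tag{2.2}
$$

The estimator $\hat g$ is the component of $\hat h$ that depends on $w_1$, which is defined up to a constant.

As in NPV, the approximating functions are power series ordered by total degree, or tensor product splines of fixed degree $m\ge1$. Spline knots are equally spaced, with comparable numbers in each coordinate. Changes of basis affect neither $\hat h$ nor the variances of functionals below, so we normalize

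$$
E[p_ip_i']=I,\qquad E[r_ir_i']=I. \tag{2.3}
$$

Assumption 2 makes this possible. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $C$ and $c$ are positive constants that may change between uses.

## 3. Convergence Rates

The assumptions are numbered as in NPV.

**Assumption 1:** The observations are i.i.d., with $\mathrm{Var}(x|z)$ and $\mathrm{Var}(y|X)$ bounded.

**Assumption 2:** The support of $z$ is a compact box on which $z$ has a density bounded away from zero. The box $\mathcal W$ is interior to the support of $w$, and $w$ has a density bounded away from zero on $\mathcal W$. For all $t>0$,

$$
\Pr\big(w_1\in\mathcal W_1,\ \mathrm{dist}(u,\partial\mathcal U)\le t\big)\le Ct .
$$

The last condition holds if each coordinate of $u$ has a bounded density. NPV omit that bound from their Assumption 2, but impose it in Assumption A1(ii) of their appendix, on which their rate and normality proofs rest.

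**Assumption 3:** $\Pi_0$ has $s_1\geq1$ continuous derivatives on the support of $z$, $h_0$ has $s\geq1$ continuous derivatives on $\mathcal W$, and $\lambda_0$ is Lipschitz. For splines, $s$ and $s_1$ are at most $m+1$.

The restriction on $m$ is implicit in the approximation rates that NPV use. Define

$$
|h|_j=\max_{|\mu|\le j}\sup_{\mathcal W}|\partial^\mu h|,\qquad \zeta_j=\max_{|\mu|\le j}\sup_{\mathcal W}\|\partial^\mu p^K\|,\qquad \xi=\sup_z\|r^L(z)\|,
$$

where the last supremum is over the support of $z$. By (2.3), $\zeta_0^2\ge K$ and $\xi^2\ge L$.

We cite two deterministic facts. First, because the densities are bounded below, the usual bounds for polynomial and B-spline bases (see Newey, 1997) give

$$
\begin{aligned}
&\zeta_0\le CK, &&\zeta_1\le CK^3, &&\xi\le CL &&\text{for power series,}\\
&\zeta_0\le CK^{1/2}, &&\zeta_1\le CK^{3/2}, &&\xi\le CL^{1/2} &&\text{for splines.}
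\end{aligned} \tag{3.1}
$$

Second, a $C^s$ function on a box can be approximated by one polynomial of total degree $J$ with error $O(J^{-(s-j)})$ in every derivative of order $j\le s$ (Bagby, Bos and Levenberg, 2002). The same holds for splines with a number of intervals of order $J$ in each coordinate, when $j\le m$ and $s\le m+1$ (de Boor and Fix, 1973; Schumaker, 2007). Applying this to $g_0$, $\lambda_0$ and $\Pi_0$ gives nonrandom $h_K=p^{K\prime}\beta$ and $\Pi_L=(I\otimes r^{L\prime})\gamma$ such that, for these $j$,

$$
|h_0-h_K|_j\le CK^{-(s-j)/d},\qquad \sup_z\|\Pi_0-\Pi_L\|\le CL^{-s_1/d_1}. \tag{3.2}
$$

Let $\Delta=(L/n)^{1/2}+L^{-s_1/d_1}$ and $\Delta_h=(K/n)^{1/2}+K^{-s/d}+\Delta$.

**Assumption 4:** $(K^3+K^2L)\Delta\to0$ for power series, and $(K^2+KL^{1/2})\Delta\to0$ for splines.

The following result contains Lemma 4.1 and Theorems 4.2 and 4.3 of NPV.

**Theorem 3.1:** *Under Assumptions 1–4,*

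$$
\|\hat\beta-\beta\|=O_p(\Delta_h),\qquad \int\tau(\hat h-h_0)^2dF_0=O_p(\Delta_h^2),\qquad |\hat h-h_0|_0=O_p(\zeta_0\Delta_h),
$$

*where $F_0$ is the distribution of $w$. If $\lambda_0(\bar u)=\bar\lambda$ for some $\bar u\in\mathcal U$, then $\hat h(\cdot,\bar u)-\bar\lambda$ estimates $g_0$ at the same uniform rate on $\mathcal W_1$. If the density of $w$ is bounded on $\mathcal W$, then $\min_{t\in\mathbb R}\int\tau(\hat g-g_0-t)^2dF_0=O_p(\Delta_h^2)$.*

The upper bound on the density in the last statement is also used in NPV's proof.

## 4. Inference

Let $a(h)$ be a linear functional with values in a Euclidean space of fixed dimension. The parameter is $\theta_0=a(h_0)$. Its estimator is $\hat\theta=a(\hat h)=A\hat\beta$, where the columns of $A$ are the values of $a$ at the elements of $p^K$.

Let $D_i=\partial\lambda_0(u_i)/\partial u$, $\hat D_i=\partial\hat h(\hat w_i)/\partial u$ and $\hat\eta_i=y_i-\hat h(\hat w_i)$. Define

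$$
\begin{aligned}
\Sigma&=E[pp'\eta^2], & \Sigma_1&=E[uu'\otimes rr'], & H&=E[p(D\otimes r)'],\\
\hat\Sigma&=E_n[\hat p\hat p'\hat\eta^2], & \hat\Sigma_1&=E_n[\hat u\hat u'\otimes rr'], & \hat H&=E_n[\hat p(\hat D\otimes r)'],
\end{aligned}
$$

$$
\Omega=\Sigma+H\Sigma_1H',\qquad \hat\Omega=\hat Q^{-1}\big(\hat\Sigma+\hat H\hat Q_1^{-1}\hat\Sigma_1\hat Q_1^{-1}\hat H'\big)\hat Q^{-1}. \tag{4.1}
$$

Then $V=A\Omega A'$ and $\hat V=A\hat\Omega A'$ are NPV's variance and its estimator, which follow the parametric two-step formula of Newey (1984).

**Assumption 5:** $\mathrm{Var}(y|X)\ge c$, the moments $E[\eta^4|X]$ and $E[\|u\|^4|z]$ are bounded, and $\lambda_0$ has bounded continuous derivatives of orders one and two.

The functional is of one of two kinds. The first includes weighted average derivatives with suitable weights, and the second includes the value of $h$ at a point.

**Assumption 6:** There is $\nu(w)$ with $E[\tau\|\nu\|^2]<\infty$ such that $a(h)=E[\tau\nu h]$ for $h=h_0$ and for each element of $p^K$. Some linear combinations $\nu_K$ of $p^K$ satisfy $E[\tau\|\nu-\nu_K\|^2]\to0$.

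**Assumption 7:** $a$ is scalar and $|a(h)|\le|h|_\delta$ for an integer $0\le\delta\le s$, with $\delta\le m$ for splines. Some linear combinations $f_K$ of $p^K$ satisfy $E[\tau f_K^2]\to0$ and $|a(f_K)|\ge c$.

The upper limits on $\delta$ ensure that $a$ is applied to functions with $\delta$ derivatives. Under Assumption 6 we set $\delta=0$, $\rho(z)=E[\tau\nu D'|z]$ and

$$
\bar V=E[\tau\nu\nu'\,\mathrm{Var}(y|X)]+E[\rho(z)\mathrm{Var}(x|z)\rho(z)']. \tag{4.2}
$$

**Assumption 8:** $\sqrt nK^{-s/d}\to0$ and $\sqrt nL^{-s_1/d_1}\to0$. For power series $(K^7L+K^2L^6)/n\to0$, and for splines $(K^4L+KL^4)/n\to0$.

This is weaker than NPV's Assumption 8, whose numerators are $K^9L+K^8L^2+K^6L^3+K^2L^6$ and $K^5L+K^4L^2+K^3L^3+KL^4$. When $K$ and $L$ grow at the same rate, the limit rises from $n^{1/10}$ to $n^{1/8}$ for power series, and from $n^{1/6}$ to $n^{1/5}$ for splines.

The central step does not involve the functional.

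**Lemma 4.1:** *Let $\psi_i=p_i\eta_i+H(u_i\otimes r_i)$. Under Assumptions 1–3, 5 and 8,*

$$
E[\psi]=0,\qquad cI\le E[\psi\psi']=\Omega\le CI,\qquad E\|\psi\|^4=o(n),
$$

$$
\|\hat\beta-\beta-E_n[\psi]\|=o_p(n^{-1/2}),\qquad \|\hat\Omega-\Omega\|=o_p(1).
$$

Let $B_K=a(h_K)-a(h_0)$ be the approximation bias. The conclusion needed for confidence intervals is

$$
\sqrt n\,V^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,I),\qquad \sqrt n\,\hat V^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,I). \tag{4.3}
$$

**Theorem 4.2:** *Let Assumptions 1–3, 5, 8 and either 6 or 7 hold. Then $\hat\theta=\theta_0+O_p(\zeta_\delta/\sqrt n)$. Moreover:*

*(a) Under Assumption 6, $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\bar V)$, $V\to\bar V$ and $\hat V\xrightarrow{p}\bar V$. If $\bar V$ is nonsingular, (4.3) holds.*

*(b) Under Assumption 7, $\hat V/V\xrightarrow{p}1$, and (4.3) holds if and only if*

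$$
\sqrt n\,V^{-1/2}B_K\to0. \tag{4.4}
$$

*A sufficient condition for (4.4) is $\sqrt nK^{-(s-\delta)/d}\to0$, which is automatic when $\delta=0$.*

Nonsingularity in (a) is needed for (4.3) to have a meaning. Indeed, $t'\bar Vt=0$ forces $\tau t'\nu=0$ almost surely, so that $t'A=0$ and $V$ is singular for every $K$. The exponent $1/2$ on $V$ and $\hat V$ in NPV's display is a misprint for $-1/2$.

## 5. Derivative Functionals

NPV also impose an Assumption 9, which offers two alternatives:

- (a) $x$ is scalar, splines are at least quadratic, and $\sqrt nK^{1-s}\to0$.
- (b) $x$ is multivariate, power series are used, $h_0$ has geometrically bounded derivatives of all orders, and $\sqrt nK^{-\epsilon}\to0$ for some $\epsilon>0$.

Theorem 4.2 gives all their conclusions without this assumption under Assumption 6, and under Assumption 7 with $\delta=0$. Under 9(b) we may take $s\ge\delta+d\epsilon$, so (4.4) holds for every $\delta$. Under 9(a) it holds when $d=\delta=1$.

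This leaves 9(a) with $\delta\ge2$, or with $\delta=1$ and $d\ge2$. NPV's appendix assumes an approximation error of $o(n^{-1/2})$ in the norm $|\cdot|_\delta$, which their Assumptions 8 and 9(a) do not supply in these cases. The omission matters.

**Proposition 5.1:** *For each of $(d,\delta)=(1,2)$ and $(d,\delta)=(2,1)$, there is a model with bounded densities, together with a spline estimator and a functional, for which Assumptions 1–3, 5 and 7 and NPV's Assumptions 8 and 9(a) hold but (4.3) fails.*

Thus the printed theorem cannot be proved in these cases without a further condition. Equation (4.4) is the weakest one possible.

## Appendix

For vectors $v_1,\dots,v_n$, write

$$
\|v\|_n=(E_n\|v\|^2)^{1/2},\qquad \langle v\rangle=\|E_n[vv']\|^{1/2}.
$$

The second quantity is $n^{-1/2}$ times the operator norm of the matrix with rows $v_i'$. Hence it obeys the triangle inequality, and

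$$
\|E_n[v\tilde v']\|\le\langle v\rangle\langle\tilde v\rangle,\qquad \langle v\rangle\le\|v\|_n,\qquad \langle\tilde v\otimes v\rangle\le\max_i\|\tilde v_i\|\,\langle v\rangle. \tag{A.1}
$$

The last bound uses $\tilde v\tilde v'\le\|\tilde v\|^2I$. For i.i.d. pairs, summing the variances of the entries gives

$$
\|E_n[v\tilde v']-E[v\tilde v']\|=O_p\big(\{E[\|v\|^2\|\tilde v\|^2]/n\}^{1/2}\big). \tag{A.2}
$$

If the $v_i$ are functions of $X_1,\dots,X_n$, Markov's inequality conditional on those variables gives

$$
\|E_n[v\eta]\|=O_p(\|v\|_n/\sqrt n),\qquad \|v\eta\|_n=O_p(\|v\|_n). \tag{A.3}
$$

Finally, let

$$
e_i=\hat\Pi(z_i)-\Pi_0(z_i)=u_i-\hat u_i,\qquad \kappa=(\zeta_1+\zeta_0^2\xi)\Delta .
$$

By (3.1), Assumption 4 implies $\kappa\to0$, and therefore $\xi\Delta\to0$.

**Lemma A1:** *Under Assumptions 1–4, $\|\hat Q_1-I\|=o_p(1)$, $\|\hat\gamma-\gamma\|+\|e\|_n=O_p(\Delta)$, $\max_i\|e_i\|=O_p(\xi\Delta)$, and*

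$$
\|\hat\gamma-\gamma-E_n[u\otimes r]\|=O_p(\xi\Delta^2+L^{-s_1/d_1}). \tag{A.4}
$$

*Proof:* Since $E\|r\|^4\le\xi^2L$, (A.2) gives $\|\hat Q_1-I\|=O_p(\xi\Delta)$. The normal equations are

$$
\hat Q_1(\hat\gamma-\gamma)=E_n[u\otimes r]+E_n[(\Pi_0-\Pi_L)\otimes r].
$$

The first term on the right has mean zero and expected squared norm $O(L/n)$. The second is $O_p(L^{-s_1/d_1})$ by (A.1) and (3.2). So $\|\hat\gamma-\gamma\|=O_p(\Delta)$, and replacing $\hat Q_1$ by $I$ gives (A.4). The bounds on $e$ follow from $e_i=(I\otimes r_i')(\hat\gamma-\gamma)+O(L^{-s_1/d_1})$, which holds uniformly in $i$. QED.

**Lemma A2:** *Under Assumptions 1–4, $\|\hat p-p\|_n^2=O_p(\kappa)$ and $\|\hat Q-I\|=O_p(\kappa)$. For any random vectors $v_i$,*

$$
\|E_n[(\hat p-p)v']\|\le O_p(\zeta_1\Delta)\,\langle v\rangle+O_p(\zeta_0\xi\Delta)\max_i\|v_i\|. \tag{A.5}
$$

*Proof:* Let $S=\{i:\hat\tau_i\ne\tau_i\}$. If $i\in S$, then $w_{1i}\in\mathcal W_1$ and $\mathrm{dist}(u_i,\partial\mathcal U)\le\|e_i\|$. On the event $\max_i\|e_i\|\le M\xi\Delta$, every index in $S$ therefore belongs to a fixed strip of probability at most $CM\xi\Delta$. Lemma A1 and Markov's inequality give $|S|/n=O_p(\xi\Delta)$.

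For $i\in S$ we have $\|\hat p_i-p_i\|\le\zeta_0$. For $i\notin S$, convexity of $\mathcal W$ gives $\|\hat p_i-p_i\|\le C\zeta_1\|e_i\|$. Thus

$$
\|\hat p-p\|_n^2\le C\zeta_1^2\|e\|_n^2+\zeta_0^2|S|/n=O_p(\kappa).
$$

Applying (A.1) off $S$ and the triangle inequality on $S$ gives (A.5).

By (A.2), $\|E_n[pp']-I\|=O_p(\zeta_0^2/\sqrt n)=O_p(\kappa)$. Hence $\langle p\rangle$ and $\langle\hat p\rangle\le\langle p\rangle+\|\hat p-p\|_n$ are $O_p(1)$. Now apply (A.5) to both terms of

$$
\hat Q-E_n[pp']=E_n[(\hat p-p)\hat p']+E_n[p(\hat p-p)'].\qquad\text{QED.}
$$

**Proof of Theorem 3.1:** Let $b_i=\hat\tau_i\{h_0(w_i)-h_K(\hat w_i)\}$. Then $\hat\tau_iy_i=\hat p_i'\beta+\hat\tau_i\eta_i+b_i$, so

$$
\hat Q(\hat\beta-\beta)=E_n[\hat p\eta]+E_n[\hat pb]. \tag{A.6}
$$

Because $\|\hat p\|_n^2=\mathrm{tr}\,\hat Q=O_p(K)$, the first term on the right is $O_p(\sqrt{K/n})$ by (A.3). Also $|b_i|\le C(\|e_i\|+K^{-s/d})$, so $\|b\|_n=O_p(\Delta_h)$, and the second term is $O_p(\Delta_h)$ by (A.1). Lemma A2 now gives $\|\hat\beta-\beta\|=O_p(\Delta_h)$. The rates for $\hat h$ follow from (2.3) and (3.2), and setting $u=\bar u$ gives the uniform rate for $g_0$.

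Under the uniform distribution on $\mathcal W$, $w_1$ and $u$ are independent. So the variance of $\hat g-g_0$ under that distribution is at most the second moment of $\hat h-h_0$. The two density bounds transfer this inequality to $\tau\,dF_0$, up to a constant. QED.

**Proof of Lemma 4.1:** Assumption 8 implies Assumption 4 and $s>2d$. It also gives $\Delta=O(\sqrt{L/n})$ and $\Delta_h=O(\sqrt{(K+L)/n})$. Its growth limits are otherwise used only through

$$
\sqrt{K+L}\,\kappa\to0,\qquad \zeta_0\xi^2L/\sqrt n\to0. \tag{A.7}
$$

To check these, use (3.1). For splines the squares are bounded by constants times $K^2L(K+L)^2/n$ and $KL^4/n$. For power series the bounds are $K^4L(K+L)^3/n$ and $K^2L^6/n$. Considering $K\ge L$ and $K<L$ separately shows that all of these vanish.

*Moments.* Let $q_i=D_i\otimes r_i$ and $\phi_i=(p_i'\eta_i,\,(u_i\otimes r_i)')'$, so that $H=E[pq']$ and $\psi_i=[I,\,H]\phi_i$. Since $D$ is bounded, $E[qq']\le CI$, and Cauchy–Schwarz gives $\|H\|\le C$. By (2.1), (2.3), (A.7) and Assumption 5,

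$$
E[\phi]=0,\qquad E[\phi\phi']=\mathrm{diag}(\Sigma,\Sigma_1)\le CI,\qquad \Sigma\ge cI,
$$

$$
E\|\phi\|^4\le C(\zeta_0^4+\xi^4)=o(n).
$$

The claims about the moments of $\psi$ follow.

*Expansion.* We treat the three terms of (A.6) in turn. By Lemma A2 and (A.7),

$$
\|(\hat Q-I)(\hat\beta-\beta)\|=O_p(\kappa\Delta_h)=o_p(n^{-1/2}).
$$

By Lemma A2 and (A.3),

$$
\|E_n[(\hat p-p)\eta]\|=O_p(\sqrt{\kappa/n})=o_p(n^{-1/2}).
$$

For the third term, Taylor's formula gives $\lambda_0(u_i)-\lambda_0(\hat u_i)=D_i'e_i+O(\|e_i\|^2)$. Hence

$$
b_i=\hat\tau_iq_i'(\hat\gamma-\gamma)+t_i,\qquad |t_i|\le C\big(\|e_i\|^2+K^{-s/d}+L^{-s_1/d_1}\big),
$$

and $\|t\|_n=O_p(\xi\Delta^2)+o(n^{-1/2})=o_p(n^{-1/2})$. With $\bar H=E_n[\hat pq']$, (A.1) then gives

$$
E_n[\hat pb]=\bar H(\hat\gamma-\gamma)+o_p(n^{-1/2}).
$$

We have $\langle q\rangle\le C\langle r\rangle=O_p(1)$ and $\|q_i\|\le C\xi$. So (A.5), (A.2) and (A.7) yield

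$$
\|\bar H-H\|=O_p\big(\zeta_1\Delta+\zeta_0\xi^2\Delta+\zeta_0\xi/\sqrt n\big)=o_p(L^{-1/2}). \tag{A.8}
$$

Since $\|\hat\gamma-\gamma\|=O_p(\sqrt{L/n})$ and $\|H\|\le C$, (A.4) and (A.8) give

$$
E_n[\hat pb]=HE_n[u\otimes r]+o_p(n^{-1/2}).
$$

Substituting the three estimates into (A.6) proves the expansion.

*Variance.* Let $\hat\phi_i=(\hat p_i'\hat\eta_i,\,(\hat u_i\otimes r_i)')'$. Note that $\hat\tau_i(\hat\eta_i-\eta_i)=b_i-\hat p_i'(\hat\beta-\beta)$, and that $\zeta_0\Delta_h\le\zeta_1\Delta_h\to0$ by (A.7). Therefore

$$
\|\hat\phi-\phi\|_n\le\|(\hat p-p)\eta\|_n+\zeta_0\big(\|b\|_n+\langle\hat p\rangle\|\hat\beta-\beta\|\big)+\xi\|e\|_n=o_p(1).
$$

By (A.2), $\|E_n[\phi\phi']-E[\phi\phi']\|=o_p(1)$, so $\langle\phi\rangle=O_p(1)$. Then (A.1) gives

$$
\|E_n[\hat\phi\hat\phi']-E_n[\phi\phi']\|\le\|\hat\phi-\phi\|_n\big(2\langle\phi\rangle+\|\hat\phi-\phi\|_n\big)=o_p(1).
$$

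The diagonal blocks show that $\|\hat\Sigma-\Sigma\|$ and $\|\hat\Sigma_1-\Sigma_1\|$ are $o_p(1)$. Next, (3.2) with $j=1$ gives

$$
\max_i\hat\tau_i\|\hat D_i-D_i\|\le C\big(\zeta_1\|\hat\beta-\beta\|+K^{-(s-1)/d}+\max_i\|e_i\|\big)=o_p(1).
$$

By (A.1), $\|\hat H-\bar H\|$ is at most this maximum times $\langle\hat p\rangle\langle r\rangle$. So $\|\hat H-H\|=o_p(1)$ by (A.8).

Every factor of $\hat\Omega$ in (4.1) thus differs by $o_p(1)$, in operator norm, from its bounded population counterpart. Hence $\|\hat\Omega-\Omega\|=o_p(1)$. QED.

**Proof of Theorem 4.2:** Let $G$ be nonrandom matrices with a fixed number of rows, $\|G\|\le C$ and $G\Omega G'\to\Lambda$. Lemma 4.1 and Lyapunov's theorem, applied to linear combinations of $G\psi_i$, give

$$
\sqrt n\,G(\hat\beta-\beta)\xrightarrow{d}N(0,\Lambda),\qquad G\hat\Omega G'\xrightarrow{p}\Lambda. \tag{A.9}
$$

Also $\hat\theta-\theta_0=A(\hat\beta-\beta)+B_K$.

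(a) Here $A=E[\nu p']$, so $Ap$ is the mean-square projection of $\tau\nu$ on $p$. Hence $\|A\|\le C$ and $Ap\to\tau\nu$ in mean square. Further, $AH(u\otimes r)=\rho_n(z)u$, where $\rho_n$ is the entrywise projection of $ApD'$ on $r$.

Projections are contractions and $D$ is bounded, so $\rho_n$ differs from the projection of $\rho$ on $r$ by $o(1)$ in mean square. That projection tends to $\rho$, because continuous functions of $z$ are dense in $L^2$ and can be approximated uniformly by the series. The conditional variances are bounded, so $A\psi\to\tau\nu\eta+\rho(z)u$ in mean square. Therefore $V\to\bar V$.

Finally, $\|B_K\|\le C|h_K-h_0|_0=o(n^{-1/2})$. Taking $G=A$ in (A.9) proves (a), and the rate follows since $\zeta_0\ge1$.

(b) By (2.3), $\|A\|\ge|a(f_K)|/(E[\tau f_K^2])^{1/2}\to\infty$. Since $V\ge c\|A\|^2$, the row vector $G=V^{-1/2}A$ is bounded, and $G\Omega G'=1$. So (A.9) gives

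$$
\sqrt n\,V^{-1/2}(\hat\theta-\theta_0-B_K)\xrightarrow{d}N(0,1),\qquad \hat V/V\xrightarrow{p}1.
$$

As $B_K$ is nonrandom, (4.3) is equivalent to (4.4). The sufficient condition follows from $V\to\infty$ and $|B_K|\le CK^{-(s-\delta)/d}$.

For the rate, $\|A\|^2=a(Ap^K)\le\zeta_\delta\|A\|$, so $A(\hat\beta-\beta)=O_p(\zeta_\delta/\sqrt n)$. The span of $p^K$ contains a function bounded by one on $\mathcal W$ whose derivative of order $\delta$ reaches $cK^{\delta/d}$, namely a Chebyshev polynomial or a B-spline in one coordinate. Its coefficient vector has norm at most one, so $\zeta_\delta\ge cK^{\delta/d}$. Hence $|B_K|\le C\zeta_\delta K^{-s/d}=o(\zeta_\delta/\sqrt n)$. QED.

**Proof of Proposition 5.1:** Let $z$, $u$ and $\eta$ be independent, with $z$ uniform on $[-2,2]^d$, $u$ uniform on $[-2,2]$ and $\eta$ standard normal. Take $z=z_2$ if $d=1$, and $z=(z_1,z_2)$ if $d=2$. Set

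$$
x=z_2+u,\qquad y=x^7+\eta,\qquad \mathcal W=[0,1]^{d+1}.
$$

In both steps use splines of degree six with $J=\lfloor n^{2/(31-4\delta)}\rfloor$ intervals per coordinate. Then $K\asymp L\asymp J^d$ and $\sqrt n\asymp J^{31/4-\delta}$. With $s=s_1=7$, Assumptions 1–3 and 5 and NPV's Assumptions 8 and 9(a) hold.

Let $\bar h(x)$ be the average of $h$ over the other coordinates of $\mathcal W$, and let $N_j=2^{j!}$. Let $T_jh$ be the seventh forward difference of $\bar h$ at zero with step $1/(7N_j)$. Then $|T_jh|\le CN_j^{-\delta}|h|_\delta$. So for a small constant $c_0>0$,

$$
a(h)=c_0\Big\{\bar h(1)+\sum_{j\ge1}2^{-j}N_j^\delta\,T_jh\Big\}
$$

satisfies $|a(h)|\le|h|_\delta$. Assumption 7 holds with $f_K=(Jx-J+1)_+^6$.

Consider sample sizes for which $J=N_k$, and let $k\to\infty$. For $j\ge k$, $T_j$ uses only points of the first knot interval. It therefore annihilates the splines, while $T_jh_0=7!\,(7N_j)^{-7}>0$. The other terms of $a(h)$ together are at most $CN_{k-1}^\delta\sup|\bar h|=CJ^{\delta/k}\sup|\bar h|$ in absolute value.

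For $f$ in the span of $p^K$, $\bar f$ is a univariate spline, so $\sup|\bar f|\le CJ^{1/2}(E[\tau f^2])^{1/2}$. Consequently

$$
V^{1/2}\le C\|A\|\le CJ^{1/2+\delta/k},\qquad |B_K|\ge c\,2^{-k}J^{\delta-7}-CJ^{\delta/k-7}.
$$

Since $2^k=J^{o(1)}$, it follows that $\sqrt n\,V^{-1/2}|B_K|\ge J^{1/4-o(1)}\to\infty$. By Theorem 4.2(b), (4.3) fails. QED.
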